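# Instability of Least Median of Squares in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least median of squares (LMS) estimator in a linear model with $p$ covariates and $n$ observations, where $p\to\infty$ and $p/n\to0$. The errors have a symmetric, unimodal, locally smooth density, and the covariates are a linear transformation of independent sub-Gaussian variables. If two samples share a fraction $\omega<1$ of their observations, the cosine of the angle between the two estimation errors converges to the root $c\in[0,2/3)$ of $27c^2(1-c)=4\omega^2$. So replacing any fixed fraction of the data, however small, asymptotically moves the fit by more than 81% of its error. The two-sided least trimmed squares (LTS) estimator that keeps $k=o(n)$ central residuals has a discontinuity of the same kind when $k=O(n^{2/3}p^{1/3})$, and has none when $k$ is of larger order. For normal covariates and errors, an $O(np^2)$ algorithm attains all but an arbitrarily small proportion of the decrease in the LMS criterion between the true parameter and the global minimum.

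*Key words:* Cube root asymptotics, disorder chaos, growing dimension, least median of squares estimator, least trimmed squares estimator, median loss, stability

*2020 MSC:* 62F12, 62F35, 62J05, 82B44

## 1. Introduction

Minimizing the median of a loss, rather than its mean, protects an estimator against gross errors. The median can be taken over a posterior distribution, which gives the posterior *medloss* estimator of Yu and Clarke [26]. It can also be taken over the sample, which gives the LMS estimator of Rousseeuw [21]. Yu and Clarke compare these two estimators with a third, the two-sided LTS estimator. They suggest that the Bayesian estimator should be the most stable of the three on good data, because the other two are determined by only part of the sample. The main contribution of this paper is to determine that loss of stability exactly when the number of covariates is large.

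Consider the model

$$y_i=x_i^T\beta_0+u_i,\qquad i=1,\dots,n,\quad \beta_0\in\mathbb R^p. \tag{1}$$

Let $r_{[1]}(\beta)\le\dots\le r_{[n]}(\beta)$ be the ordered absolute residuals. We study minimizers of

$$L_n(\beta)=\frac1k\sum_{j=h+1}^{h+k}r_{[j]}^2(\beta),\qquad h/n\to1/2,\quad k/n\to0. \tag{2}$$

The LMS estimator has $k=1$ or $2$. The two-sided LTS estimator of [26] has $2h+k=n$.

For fixed $p$, Kim and Pollard [15] showed that the LMS estimator converges at rate $n^{1/3}$ to the maximizer of a Gaussian process. Hettmansperger and Sheather [14] found that a slight change in the data can move the fit a long way, and Ellis [11] studied the set of samples at which this happens. The fixed-$p$ limit makes such behavior look exceptional, since a unique maximizer moves little when the process is perturbed slightly.

When $p\to\infty$ and $p/n\to0$, it is the rule. As an example, let the covariates and errors be standard normal. Compute the LMS fit, keep a fraction $\omega$ of the observations, replace the rest by new ones from the same model, and refit. Theorem 1 shows that the cosine between the two error vectors tends to the solution $c=c(\omega)$ of

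$$27c^2(1-c)=4\omega^2,\qquad 0\le c<2/3. \tag{3}$$

For least squares the limit is $\omega$. If 1% of the data is replaced, it is $0.99$ for least squares and $0.61$ for LMS. As $\omega\uparrow1$, $c(\omega)$ tends only to $2/3$. Thus one third of the squared error of the LMS estimator does not survive the replacement of an arbitrarily small fixed fraction of the sample. The same limit holds for all the designs and error laws in Section 2, which require no moments of the errors.

The proof also bears on computation. The LMS problem is NP-hard when $p$ varies, see Bernholt [2], and exact methods rely on enumeration or integer programming, see Bertsimas and Mazumder [3]. For normal covariates we obtain a nearly optimal fit from one posterior draw and a bounded number of matrix operations.

The closest statistical work we know in growing dimension is that of Mukherjee et al. [19], who give rates for the maximum score estimator. Our methods come from the theory of spin glasses. The limiting Gaussian field belongs to a class analyzed with the replica method by Mézard and Parisi [16] and Fyodorov and Sommers [12]. The closest mathematical result is the disorder chaos theorem of Chen and Sen [8], which builds on Guerra [13] and Chen et al. [7]. It concerns even spherical models with rapidly decaying coefficients. Our field has neither property, so we adapt their argument and prove the bound directly. The passage to a Gaussian field is in the spirit of Dembo et al. [10]. The algorithm is a form of the incremental methods of Subag [24], Montanari [17], Sellke [22], and Montanari and Zhou [18].

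Section 2 contains the main theorem and its proof. Section 3 treats larger values of $k$ and the algorithm. Section 4 returns to the comparison with the posterior *medloss* estimator.

## 2. Main results

We obtain the joint limit of two fits in five steps. First, we reduce (2) to a count of residuals. Second, we replace the count by a Gaussian field. Third, we bound the joint maximum of two correlated fields from above. Fourth, we construct a point that nearly attains the bound. Finally, we combine the two bounds.

Throughout, $p\to\infty$, $p/n\to0$, and the pairs $(x_i,u_i)$ are IID with $u_i$ independent of $x_i$. We make two assumptions.

**(A)** The errors have a fixed, bounded, symmetric density $f$ that is nonincreasing on $[0,\infty)$. It is continuously differentiable near the median $r_0$ of $|u_i|$, and $f'(r_0)<0$.

**(B)** After a nonsingular linear transformation, the coordinates of $x_i$ are independent with mean zero, variance one and uniformly bounded sub-Gaussian norms. The first coordinate may instead be identically one.

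Put $\Sigma=Ex_ix_i^T$ and $\|\theta\|^2=\theta^T\Sigma\theta$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. Set $\gamma=2f(r_0)$, $\mu=-2f'(r_0)$ and

$$t=\Big(\frac{\gamma p}{\mu^2n}\Big)^{1/3},\qquad \kappa_n=\frac{k}{n\gamma t}. \tag{4}$$

By a *fit* we mean any estimator with $L_n(\hat\beta)\le\inf L_n+o_P(t^2/(1+\kappa_n))$.

Let $G$ be standard normal and let $U,U'$ be uniform on $[0,1]$, all independent. For $\kappa\in[0,\infty)$ define

$$\chi(y)=E|y+\kappa(U-U')|-\kappa/3,\qquad D(q)=E\chi(\sqrt q\,G). \tag{5}$$

**Lemma 1.** *The function $D$ is increasing and concave, and $0\le D(q)\le\sqrt q$. Its derivative $D'(q)$ is the density of $\sqrt qG+\kappa(U-U')$ at zero. The function $\lambda=(-2D'')^{1/2}$ satisfies*

$$\lambda(q)^2=\frac{2(1-e^{-\kappa^2/(2q)})}{\kappa^2\sqrt{2\pi q}}, \tag{6}$$

*read as $(2\pi q^3)^{-1/2}$ when $\kappa=0$. It decreases strictly from $\infty$ to $0$, $\lambda(q)\le q^{-3/4}$, and $1/\lambda$ is strictly concave.*

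*Proof.* We have $0\le\chi(y)\le|y|$. The identity $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos sy)s^{-2}ds$ gives

$$D(q)=\frac1\pi\int_{\mathbb R}(1-e^{-qs^2/2})\,|Ee^{is\kappa U}|^2s^{-2}\,ds. \tag{7}$$

Differentiating (7) gives every assertion except the last, which is clear for $\kappa=0$. For $\kappa>0$, put $y=\kappa^2/(2q)$. Direct differentiation gives

$$-16q^2(e^y-1)^2\lambda\,(1/\lambda)''=3(e^y-1)^2+(12y-8y^2)(e^y-1)-12y^2 .$$

The right side is $y^2(3-y^2/4+y^4/40)+y^3(1-y^2/12+y^4/40)$ plus a series with coefficients $\{3(2^j-2)+12j-8j(j-1)\}/j!>0$ for $j\ge8$. Both quadratics in $y^2$ have negative discriminant, so the sum is positive. □

Define $b$, $\rho$ and $V$ by

$$\lambda(b)=1,\qquad \rho^2=\frac b2+D'(b),\qquad V=\frac{D'(b)}2-\frac b4+\frac12\int_0^b\lambda(q)\,dq>0. \tag{8}$$

For $0\le\omega<1$, let $d_\omega$ be the solution of

$$d/2+\omega D'(d)=\rho^2,\qquad d>b. \tag{9}$$

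It exists and is unique because the left side is below $\rho^2$ at $b$ and increases strictly to infinity on $[b,\infty)$.

Next we quote three tools. The first follows from Corollary 5.1 of Chernozhukov et al. [9] and the covering bound for VC classes in [25, Section 2.6].

**Lemma 2.** *Let $\mathcal F$ consist of functions $(1_A-1_{A'})1_E$, where $E$ is fixed and $A,A'$ belong to a class of VC dimension $O(p)$. Suppose $P(E)\le\pi_0$ and $\sup_{\mathcal F}Pg^2\le\sigma^2\le\pi_0$. With $\ell=\log(e\pi_0/\sigma^2)$,*

$$E\sup_{\mathcal F}|(P_n-P)g|\le C\{(p\sigma^2\ell/n)^{1/2}+p\ell/n\}.$$

The second is the Sudakov–Fernique inequality, see Chatterjee [5].

**Lemma 3.** *Let $X,Y$ be Gaussian vectors in $\mathbb R^N$ with equal means. If $E(X_i-X_j)^2\le E(Y_i-Y_j)^2+\epsilon$ for all $i,j$, then $E\max X_i\le E\max Y_i+(\epsilon\log N)^{1/2}$.*

The third is Theorem 2.9 of Panchenko [20] on Ruelle cascades. We turn its logarithm of a sum into a maximum by adding independent Gumbel variables. The unbounded case follows by truncating from above.

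**Lemma 4.** *Let $0<m_1<\dots<m_K$. Attach independent random elements to the vertices of the rooted tree with leaves $\alpha\in\mathbb N^K$, identically distributed within each level. Let $Y_K$ be an integrable function of the elements along a path, with value $Y(\alpha)$ on the path to $\alpha$. Put $Y_{j-1}=m_j^{-1}\log E_je^{m_jY_j}$, where $E_j$ integrates out level $j$. There is an independent family $(\xi_\alpha)$, whose law depends only on the $m_j$, such that $E\sup_\alpha\{\xi_\alpha+Y(\alpha)\}=EY_0$.*

Now we can state the main result.

**Theorem 1.** *Assume (A), (B), $p\to\infty$, $p/n\to0$ and $\kappa_n\to\kappa\in[0,\infty)$. Let $\hat\beta^1,\hat\beta^2$ be fits to two samples of size $n$ from (1) that have $\omega_nn$ observations in common and are otherwise independent, where $\omega_n\to\omega\in[0,1)$. Then, for $a=1,2$,*

$$t^{-2}\|\hat\beta^1-\hat\beta^2\|^2\xrightarrow{P}d_\omega>b,\qquad t^{-2}\|\hat\beta^a-\beta_0\|^2\xrightarrow{P}\rho^2. \tag{10}$$

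*Moreover,*

$$L_n(\beta_0)-\inf L_n=(2r_0\mu/\gamma)\,t^2\{V+o_P(1)\}. \tag{11}$$

**Remark 1:** The limiting cosine between the two errors is $c=1-d_\omega/(2\rho^2)$. For LMS we have $\kappa=0$, $b=(2\pi)^{-1/3}$, $D'(q)=b^{3/2}q^{-1/2}$ and $\rho^2=3b/2$. Then (9) becomes (3).

**Remark 2:** As $\omega\uparrow1$, $d_\omega$ decreases to $b>0$. So the unstable share of the squared error is $b/(2\rho^2)$. It equals $1/3$ at $\kappa=0$ and is asymptotic to $1/(\pi\kappa^3)$ for large $\kappa$. By a diagonal argument, the first limit in (10) is $b$ when $\omega_n\to1$ slowly enough.

*Proof.* By equivariance, take $\beta_0=0$ and the coordinates of $x_i$ as in (B), so that $\Sigma=I$. Put $v_i=|u_i|$ and multiply $x_i$ by the sign of $u_i$. The new $x_i$ is symmetric and independent of $v_i$, and the absolute residuals at $\theta$ are $|v_i-x_i^T\theta|$.

Let $\hat H_\theta$ and $H_\theta$ be their empirical and true distribution functions. Write $H=H_0$ and $Z(\theta,s)=\hat H_\theta(s)-H_\theta(s)$. Set

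$$s_1=H^{-1}(h/n),\quad s_2=H^{-1}((h+k)/n),\quad w=s_2-s_1\sim\kappa_nt,$$

and $I_n=\{s:|s-s_1|\le2(t+w)\}$. Note that $p/n\asymp t^3$ and $n^{-1/2}=o(t)$.

**1. Reduction to a count.** The estimates (12)–(14) below do not require $\kappa_n$ to be bounded.

The function $y\mapsto P(|u-y|\le s)$ is even and nonincreasing in $|y|$. Its second derivative tends to $-\mu$ as $(y,s)\to(0,r_0)$. Also $E(x^T\theta)^2=|\theta|^2$ and $E(x^T\theta)^4\le C|\theta|^4$. Taylor's theorem and the Paley–Zygmund inequality give

$$H_\theta(s)-H(s)=-\{\mu/2+o(1)\}|\theta|^2,\qquad H_\theta(s)-H(s)\le-C^{-1}\min(|\theta|^2,1). \tag{12}$$

The first relation holds as $(|\theta|,s)\to(0,r_0)$. The second holds for all $\theta$ and all $s$ near $r_0$.

Next, uniformly in $t\le a\le1$ and $0<\delta\le1$,

$$E\sup|Z(\theta,s)-Z(\theta',s')|\le C\{\delta^{1/8}+o(1)\}(pa/n)^{1/2}, \tag{13}$$

where $|\theta|,|\theta'|,|s-s_1|,|s'-s_1|\le a$ and $|\theta-\theta'|+|s-s'|\le\delta a$.

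To see this, put $y=x^T\theta$ and $y'=x^T\theta'$. The indicators of $|v-y|\le s$ and $|v-y'|\le s'$ differ on a set of $v$ of length at most $2|y-y'|+2|s-s'|$, hence with probability at most $C\delta a$. They can differ only if $|v-s_1|\le a+\max(|y|,|y'|)$.

Cut the range of $|v-s_1|$ at $2a,4a,\dots$, stopping at the first cut that is at least one. This gives $O(\log(n/p))$ pieces, and the $j$-th has probability at most $\pi_j=C2^ja$. By independence of $x$ and $v$, the indicators differ on that piece with probability at most $\pi_j\epsilon_j$, where $\epsilon_j=\min(1,C\delta,Ce^{-4^j/C})$. Apply Lemma 2 to each piece with $\sigma^2=\max(\pi_j\epsilon_j,p/n)$. Since $\epsilon_j\log(e/\epsilon_j)\le C\delta^{1/4}e^{-4^j/C}$, the bounds sum to at most

$$C\delta^{1/8}(pa/n)^{1/2}+C(p/n)\log^2(n/p).$$

This proves (13).

Now put $R_n=\{p(t+w)/n\}^{1/4}$. We claim that

$$\lim_{M\to\infty}\liminf_nP\{L_n(\theta)>L_n(0)\text{ for all }|\theta|>MR_n\}=1. \tag{14}$$

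With probability tending to one, $I_n$ contains $r_{[j]}(0)$ for all $h<j\le h+k$. In that case $L_n(\theta)>L_n(0)$ whenever $\hat H_\theta<\hat H_0$ on $I_n$. Take $a=2^jMR_n\le1$. By (12), (13) and Markov's inequality, the condition fails for some $a/2<|\theta|\le a$ with probability at most

$$Ca^{-2}\{p\max(a,t+w)/n\}^{1/2}\le C(R_n/a)^{3/2}.$$

These bounds sum to $CM^{-3/2}$. For $|\theta|>1/2$, use (12) and the VC bound $\sup|Z|=O_P((p/n)^{1/2})$. This proves (14).

From here on $\kappa_n\to\kappa<\infty$, so $R_n\asymp t$. Fix $M>\rho$ and let $B$ be the ball of radius $M$ about zero. For $\theta\in tB$ and $s\in I_n$, (12) and (13) give $\hat H_\theta(s)-H(s)=O_P(n^{-1/2}+t^2)$ uniformly. Hence $r_{[j]}(\theta)=H^{-1}(j/n)+o_P(t)$, uniformly in $\theta\in tB$ and $h<j\le h+k$.

The number $j/n$ lies between the left and right limits of $\hat H_\theta$ at $r_{[j]}(\theta)$. So (12) and (13) give

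$$j/n=H(r_{[j]}(\theta))-\mu|\theta|^2/2+Z(\theta,s)+o_P(t^2)$$

for $s$ within $o(t)$ of $H^{-1}(j/n)$. Subtract the same relation at $\theta=0$, use $H'(r_0)=\gamma$, and average over $j$. Uniformly in $z\in B$,

$$\begin{aligned}L_n(0)-L_n(tz)&=(2r_0\mu/\gamma)\,t^2\{T(z)+o_P(1)\},\\ T(z)&=(\mu t^2)^{-1}E_U(\hat H_{tz}-\hat H_0)(s_1+\kappa tU).\end{aligned} \tag{15}$$

By (12), $ET(z)=-|z|^2/2+o(1)$. Let $T^1,T^2$ denote this process for the two samples.

**2. Replacement by a Gaussian field.** In this step $\omega=1$ is allowed. Put $\omega_{11}=\omega_{22}=1$ and $\omega_{12}=\omega_{21}=\omega$. Let $W^1,W^2$ be centered jointly Gaussian fields on $\mathbb R^p$ with

$$EW^a(z)W^{a'}(z')=\tfrac12\omega_{aa'}\{D(|z|^2)+D(|z'|^2)-D(|z-z'|^2)\}.$$

They exist by (7) and Schoenberg's theorem. Put $\tilde T^a(z)=p^{-1/2}W^a(z)-|z|^2/2$. For sets of points and sets of pairs, respectively, define

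$$\psi(A)=E\sup_A\tilde T^1,\qquad \Psi(A)=E\sup_{(z^1,z^2)\in A}\{\tilde T^1(z^1)+\tilde T^2(z^2)\}.$$

On $B$, Dudley's bound and Gaussian concentration give

$$\begin{gathered}E\sup_{|z-z'|\le\delta}|\tilde T^a(z)-\tilde T^a(z')|\le C\{\delta\log(e/\delta)\}^{1/2},\\ \Psi(A_1\cup\dots\cup A_N)\le\max_j\Psi(A_j)+C(p^{-1}\log N)^{1/2}.\end{gathered} \tag{16}$$

The second bound holds for any Gaussian process with variances $O(1/p)$.

We claim that, for nonempty sets $A_n\subset B\times B$ on which $|z^1-z^2|_\infty\to0$ uniformly,

$$\sup_{A_n}\{T^1(z^1)+T^2(z^2)\}-\Psi(A_n)\xrightarrow{P}0. \tag{17}$$

Taking identical samples and $z^1=z^2$ then shows that $\sup_{A_n}T-\psi(A_n)\to0$ in probability for all nonempty $A_n\subset B$.

By (13) and (16), it suffices to prove (17) for a $\delta$-net of $A_n$ with $\delta$ fixed. So assume that $A_n$ has at most $e^{Cp}$ points.

We first compute the covariance. Outside an event of probability $o(t)$, both $|x^Tz|$ and $|x^Tz'|$ are at most $t^{-1/2}$, and the absolute values in the indicators defining $T$ may be dropped. Substitute $v=s_1+t\zeta$, and use

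$$\int\{P(y+\kappa U\ge\zeta)-P(y'+\kappa U\ge\zeta)\}^2d\zeta=\chi(y-y').$$

With (4), this gives, uniformly on $B$,

$$\begin{aligned}p\operatorname{Var}\{T(z)-T(z')\}&=E\chi(x^T(z-z'))+o(1)\\&=D(|z-z'|^2)+O(|z-z'|_\infty)+o(1).\end{aligned} \tag{18}$$

The second equality is the Wasserstein form of the Berry–Esseen theorem [6], applied to the even Lipschitz function $\chi$. An intercept contributes at most $2|z-z'|_\infty$.

The centered process $T^1+T^2$ is a sum of at most $2n$ independent terms $\eta$, one for each distinct observation. They satisfy $|\eta|\le C/(nt^2)$ and $E\eta^2\le C/(np)$. Replace them one at a time by Gaussian terms with the same covariance.

To control the change, let $F(y)=\nu^{-1}\log\sum_{z\in A_n}e^{\nu y(z)}$ with $\nu=\nu_0p$. This is within $C/\nu_0$ of the maximum. Let $g$ have three bounded derivatives. The third derivative of $s\mapsto g(F(y+s\eta))$ is bounded by $C\nu^2\langle|\eta|^3\rangle_s$, where $\langle\cdot\rangle_s$ averages over $A_n$ with weights proportional to $e^{\nu(y+s\eta)}$. By Jensen's inequality,

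$$\langle|\eta|^3\rangle_s\le\langle|\eta|^3e^{\nu s\eta}\rangle_0\,\langle e^{-\nu s\eta}\rangle_0 .$$

When $y$ is independent of $\eta$ and $0\le s\le1$, the expectation is at most $\max_{z,z'}E|\eta(z)|^3e^{\nu|\eta(z)-\eta(z')|}$. This is $O((n^2pt^2)^{-1})$ for the original terms and $O((np)^{-3/2})$ for the Gaussian ones. The first two moments match, so the total change in $Eg(F)$ is $O(\nu_0^2t)$, uniformly over translates of $g$. The Gaussian maximum has variance $O(1/p)$. Letting $\nu_0\to\infty$ after $n$, we may therefore replace the supremum in (17) by the expected maximum of the Gaussian process with the same mean and covariance.

Finally, classify the points of $A_n$ by rounding each coordinate toward zero to a multiple of $\epsilon$. There are at most $(Cp)^{2M^2/\epsilon^2}=e^{o(p)}$ classes. For two pairs in one class, all four vectors are within $2\epsilon+o(1)$ of each other in the maximum norm. By (18) and Lemma 3, applied in both directions, the two Gaussian processes have expected maxima over that class within $C\sqrt\epsilon+o(1)$ of each other. The second bound in (16) extends this to $A_n$. Letting $\epsilon\to0$ proves (17).

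**3. An upper bound for pairs.** Now $\omega<1$. For a positive semidefinite $2\times2$ matrix $Q$, let $S_Q$ be the set of pairs $z=(z^1,z^2)$ with Gram matrix $Q$, and put $d=Q_{11}+Q_{22}-2Q_{12}$. Let $Q_*$ have diagonal entries $\rho^2$ and off-diagonal entries $\omega D'(d_\omega)$. We show that

$$\limsup_n\Psi(S_Q)\le2V,\quad\text{with strict inequality if }Q\ne Q_*. \tag{19}$$

Put $Y(z)=p^{-1/2}\{W^1(z^1)+W^2(z^2)\}$. For $z,z'\in S_Q$, let $R_{aa'}=(z^a)^Tz'^{a'}$. Then $pE\{Y(z)-Y(z')\}^2=2\{\Xi(Q)-\Xi(R)\}$, where

$$\Xi(R)=-\frac12\sum_{a,a'}\omega_{aa'}D(Q_{aa}+Q_{a'a'}-2R_{aa'}).$$

This is a sum of nondecreasing convex functions of the separate entries of $R$.

Take a grid $b=q_0>\dots>q_K>0$, and write $\Delta$ for the increment from $j-1$ to $j$. Below we choose symmetric matrices $Q_j,\Lambda_j$ with these properties:

- The entries of $Q_j$ are nondecreasing in $j$, and those of $Q-Q_K$ lie in $[0,q_K/2]$.
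- With $\Gamma_j=\nabla\Xi(Q_j)$, the matrices $\Gamma_0$ and $\Delta\Gamma_j$ are positive semidefinite.
- Each $\Lambda_j$ is positive definite, and $\Delta\Lambda_j=m_j\Delta\Gamma_j$ with $0<m_1<\dots<m_K$.

Write the tangent plane of $\Xi$ at $Q_j$ as $\Xi_j(R)=\operatorname{tr}(\Gamma_jR)-\vartheta_j$. Convexity gives $\Xi_j\le\Xi$ and $\Xi_j(Q)\le\Xi_K(Q)$. Also $\epsilon_K=\Xi(Q)-\Xi_K(Q)\le2D(q_K)$.

On the tree of Lemma 4, take independent centered Gaussian families $g_\alpha\in(\mathbb R^p)^2$, $\eta_\alpha$ and $\eta'_\alpha$. When two paths agree through level $j$ and no further, let their covariances be

$$\Gamma_j\otimes I/p,\qquad\{\vartheta_j+C_0(j+1)\}/p,\qquad C_0(j+1)/p,$$

respectively. Here $C_0$ is large enough to make the second sequence positive and increasing. Restrict $z$ to a $\delta$-net of $S_Q$ with at most $e^{C_\delta p}$ points, and let $\eta''_z$ be independent $N(0,\epsilon_K/p)$ variables.

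The increments of $Y(z)+\eta_\alpha$ have variances no larger than those of $g_\alpha^Tz+\eta'_\alpha+\eta''_z$. For $z\ne z'$ this is the inequality $\Xi_j(R)\le\Xi(R)$, and for $z=z'$ it is $\Xi_j(Q)\le\Xi_K(Q)$. Add to both processes the offsets $\xi_\alpha$ of Lemma 4 with parameters $pm_j$. Lemma 3, applied conditionally on the offsets to increasing finite index sets, then orders their expected suprema.

To evaluate the larger one, use

$$2g^Tz\le\operatorname{tr}(\Lambda_KQ)+g^T(\Lambda_K^{-1}\otimes I)g .$$

One step of the recursion in Lemma 4 is a Gaussian integral. It changes $\frac12g^T(\Lambda_j^{-1}\otimes I)g$ into the same expression at level $j-1$, plus

$$\frac1{2m_j}\log\frac{\det\Lambda_j}{\det\Lambda_{j-1}}\le\frac12\operatorname{tr}(\Lambda_{j-1}^{-1}\Delta\Gamma_j).$$

The root contributes $\frac12\operatorname{tr}(\Lambda_0^{-1}\Gamma_0)$. The contribution of $\eta$ exceeds that of $\eta'$ by $\frac12\sum m_j\Delta\vartheta_j$. Since $\Xi_j(Q_{j-1})\le\Xi_{j-1}(Q_{j-1})$, we have $m_j\Delta\vartheta_j\ge\operatorname{tr}(Q_{j-1}\Delta\Lambda_j)$. Summation by parts now gives, on the net,

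$$\begin{aligned}2E\max Y\le{}&\operatorname{tr}(\Lambda_0Q_0+\Lambda_0^{-1}\Gamma_0)+\sum_{j=1}^K\operatorname{tr}(\Lambda_j\Delta Q_j+\Lambda_{j-1}^{-1}\Delta\Gamma_j)\\&+\operatorname{tr}\{\Lambda_K(Q-Q_K)\}+C_\delta D(q_K)^{1/2}.\end{aligned} \tag{20}$$

We refine the grid, then let $q_K\to0$, and then let $\delta\to0$ using (16). In both cases below $\Lambda_K=O(q_K^{-3/4})$, so the second line of (20) vanishes.

Put $\bar m_j=\Delta\lambda(q_j)/\Delta D'(q_j)$. This is a weighted average of $2(1/\lambda)'$ over $[q_j,q_{j-1}]$. By Lemma 1 it is positive and strictly increasing in $j$.

*Case I: $\omega D'(d)\le D'(b)$.* This includes $\omega=0$, where the off-diagonal terms of $\Xi$ are absent. Take

$$Q_j=Q-q_jI/2,\qquad m_j=\bar m_j,\qquad\Lambda_j=\lambda(q_j)I+A,$$

where $A$ is a small symmetric matrix. Then $\Gamma_j$ has diagonal entries $D'(q_j)$ and off-diagonal entries $\omega D'(d)$, so the three properties hold. The limit of (20) is

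$$\operatorname{tr}\{(I+A)Q_0+(I+A)^{-1}\Gamma_0\}+\frac12\int_0^b\operatorname{tr}\{\lambda I+A+\lambda^2(\lambda I+A)^{-1}\}\,dq .$$

At $A=0$ this equals $\operatorname{tr}Q+4V$. Since $\Psi(S_Q)=E\sup Y-\operatorname{tr}Q/2$, the weak inequality in (19) follows.

The gradient at $A=0$ is $Q_0-\Gamma_0$. So the inequality is strict unless $Q_{11}=Q_{22}=\rho^2$ and $Q_{12}=\omega D'(d)$. These equations give $d=2\rho^2-2\omega D'(d)\ge b$. Hence $d=d_\omega$ and $Q=Q_*$.

*Case II: $\omega D'(d)>D'(b)$.* Here $0<\omega<1$ and $d<b$. Let $d'=\max(d,q_K)$ be a grid point, and take

$$Q_j=Q-\frac12\begin{pmatrix}q_j&(q_j-d)_+\\(q_j-d)_+&q_j\end{pmatrix}.$$

Now $\Gamma_j$ has diagonal entries $D'(q_j)$ and off-diagonal entries $\omega D'(\max(q_j,d))$. Use $m_j=\bar m_j/(1+\omega)$ on cells above $d'$ and $m_j=\bar m_j$ on the others. Let $\Lambda_j$ have eigenvalue $\lambda(q_j)$ on $(1,1)^T$ and eigenvalue

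$$\lambda_-(q_j)=\lambda(q_j)+\frac{2\omega}{1+\omega}\{\lambda(d')-\lambda(q_j)\}_+$$

on $(1,-1)^T$. The three properties again hold.

Above $d'$, $\Delta Q_j$ annihilates $(1,-1)^T$, and everywhere $\lambda_-\ge\lambda$. So each term of the sum in (20) is at most its value in Case I with $A=0$. The quadratic form of $Q_0$ vanishes at $(1,-1)^T$, so $\operatorname{tr}(\Lambda_0Q_0)=\operatorname{tr}Q-b$, also as in Case I. However,

$$\operatorname{tr}(\Lambda_0^{-1}\Gamma_0)=D'(b)\Big\{1+\omega+\frac{1-\omega}{\lambda_-(b)}\Big\}$$

stays a fixed amount below $2D'(b)$. This proves (19).

By the polar decomposition, a pair whose Gram matrix is close to $Q$ is close to $S_Q$, uniformly in $p$. So (16), (19) and a finite covering of the possible Gram matrices give

$$\limsup_n\psi(B)\le V,\qquad\limsup_n\Psi(A^\epsilon)<2V \tag{21}$$

for every $M$ and $\epsilon>0$. Here $A^\epsilon$ is the set of pairs in $B\times B$ whose Gram matrix is at distance at least $\epsilon$ from $Q_*$.

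**4. A construction that nearly attains the bound.** In this step the design matrix $X$ has independent standard normal entries. Fix $\rho^2=\tau_0>\dots>\tau_m=0$ and put $a_j=(\tau_{j-1}-\tau_j)^{1/2}$. Let $\varphi_\tau$ be the density of $\sqrt\tau G+\kappa U$. Let $\zeta\in\mathbb R^n$ have entries $(v_i-s_1)/t$. Functions act on vectors entrywise.

Start from $S_0=0$ and $M_{-1}=0$. For $j=1,\dots,m$, compute

$$\begin{aligned}M_{j-1}&=\varphi_{\tau_{j-1}}(\zeta-S_{j-1}),& F_{j-1}&=M_{j-1}-M_{j-2},\\ e_j&=\frac{(I-\Pi_{j-1})X^TF_{j-1}}{|(I-\Pi_{j-1})X^TF_{j-1}|},& G_j&=(I-\mathsf P_j)Xe_j+\mathsf P_j\tilde G_j,\end{aligned} \tag{22}$$

and $S_j=S_{j-1}+a_jG_j$. Here $\Pi_j$ projects onto the span of $e_1,\dots,e_j$, $\mathsf P_j$ projects onto the span of $F_0,\dots,F_{j-1}$, and $\tilde G_j$ is a fresh standard normal vector. The output is $z=\sum a_je_j$, which has norm $\rho$.

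We use Gaussian conditioning as in Bolthausen [4]. Each product with $X$ or $X^T$ involves a vector determined by earlier results. So, given everything computed before $X^TF_{j-1}$, the block $(I-\mathsf P_{j-1})X(I-\Pi_{j-1})$ is still standard normal. Once $X^TF_{j-1}$ is known, the same holds for $(I-\mathsf P_j)X(I-\Pi_{j-1})$. It follows that $G_1,\dots,G_m$ are exactly IID standard normal vectors, independent of $\zeta$.

For a fixed value of an entry of $\zeta$, the corresponding entry of $M_j$, $j\ge0$, is a martingale. Also $\int\varphi_\tau^2=D'(2\tau)$ by Lemma 1. Put

$$N=n\gamma t,\qquad\sigma_0^2=D'(2\tau_0),\qquad\sigma_j^2=D'(2\tau_j)-D'(2\tau_{j-1})\quad(0<j<m).$$

The density of an entry of $\zeta$, divided by $t$, is bounded and tends pointwise to $\gamma$. Dominated convergence and Chebyshev's inequality give $F_i^TF_j/N\to\sigma_j^2\,1\{i=j\}$ in probability.

For $i\le j-2$, $X^TF_i$ lies in the range of $\Pi_{j-1}$, and so $F_i^TXe_j=0$. For the same reason, the numerator of $e_j$ is conditionally centered and isotropic normal in dimension $p-j+1$, with variance $|(I-\mathsf P_{j-1})F_{j-1}|^2$ per coordinate. Thus

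$$F_{j-1}^TXe_j=(Np)^{1/2}\{\sigma_{j-1}+o_P(1)\}.$$

These inner products determine $\mathsf P_jXe_j$. The coefficients of $\mathsf P_j\tilde G_j$ on the $F_i$ are $O_P(N^{-1/2})$. Since the entries of the $F_i$ are bounded, we obtain, uniformly over entries,

$$Xz=S_m+\epsilon_n\{J+o_P(1)\},\qquad J=\sum_{j=1}^m\frac{a_j}{\sigma_{j-1}}F_{j-1},\qquad\epsilon_n=(p/N)^{1/2}=\frac{\mu t}\gamma.$$

Now use the same symbols for a single entry, and fix $\epsilon>0$. With probability tending to one, each indicator $1\{|v-tx^Tz|\le s_1+\kappa tU\}$ in (15) is at least

$$1\{\zeta\le S_m+\kappa U+\epsilon_n(J-\epsilon),\ |S_m|\le t^{-1/2}\}.$$

After averaging over $U$, these lower bounds are IID across observations.

The function $J$ is bounded and Lipschitz in $\zeta$. So the term in $\epsilon_n$ shifts the threshold for $\zeta$ by $\epsilon_n(J^*-\epsilon)+O(\epsilon_n^2)$, where $J^*$ is $J$ evaluated at $\zeta=S_m+\kappa U$. Given $G_1,\dots,G_j$, the variable $S_m+\kappa U$ has density $\zeta\mapsto M_j$. Therefore

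$$EJ^*=\sum_j\frac{a_j}{\sigma_{j-1}}\int E(F_{j-1}M_{j-1})\,d\zeta=\sum_ja_j\sigma_{j-1}.$$

Subtract $1\{\zeta\le\kappa U\}$ from the lower bound. By (12) and $\gamma t\epsilon_n=\mu t^2$, the difference has mean $\mu t^2\{EJ^*-\epsilon-\rho^2/2+o(1)\}$. Its variance is $O(t)$. Since $nt^3\to\infty$ and $\epsilon$ is arbitrary,

$$T(z)\ge\sum_{j=1}^ma_j\sigma_{j-1}-\rho^2/2-o_P(1). \tag{23}$$

It remains to choose the $\tau_j$. For $1\le j\le m'$, take $\tau_j=\rho^2-D'(2\tau_{j-1})$. The function $\tau+D'(2\tau)$ equals $\rho^2$ at $b/2$ and increases strictly beyond it, so this sequence decreases to $b/2$. For these indices $a_j=\sigma_{j-1}$. Their terms in (23) sum to $\rho^2-\tau_{m'}$, which tends to $D'(b)$ as $m'\to\infty$.

Then go from $\tau_{m'}$ to zero in equal steps of length $\delta$. For $j\ge m'+2$ we have $a_j\sigma_{j-1}\ge\delta\lambda(2\tau_{j-2})$. As $\delta\to0$, these terms contribute at least $\frac12\int_0^b\lambda$ in the limit. By (8), a fixed finite schedule brings the deterministic part of (23) as close to $V$ as we wish.

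**5. Conclusion.** Step 4, together with (17) for the normal design, gives $\liminf\psi(B)\ge V$. With (21), $\psi(B)\to V$. The function $\psi$ does not depend on the design, so $\sup_BT\to V$ in probability under (B). Now (14) and (15) give (11).

They also show that $\hat z^a=\hat\beta^a/t$ lies in $B$ with probability arbitrarily close to one for large $M$, and that $T^a(\hat z^a)=V+o_P(1)$ on this event.

Next we rule out large coordinates. Suppose $e^Tz\ge\epsilon$, where $e$ is a coordinate vector or its negative. Then $|z|^2\ge|z-\epsilon e|^2+\epsilon^2$. The field $W^1$ has stationary increments, so (21) with radius $M+\epsilon$ bounds $\psi$ of the set of such $z\in B$ by $V-\epsilon^2/2+o(1)$. There are $2p$ such sets. Hence (16) and (17) give $|\hat z^a|_\infty\to0$ in probability.

Choose $\epsilon_n'\to0$ so slowly that $|\hat z^a|_\infty\le\epsilon'_n$ with probability tending to one. Apply (17) to the pairs in $A^\epsilon$ that satisfy this bound. By (21), the supremum of $T^1+T^2$ over them stays a fixed amount below $2V$. So the Gram matrix of $(\hat z^1,\hat z^2)$ converges to $Q_*$ in probability, which is (10). □

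The unstable part of the error can be averaged away using only the observed sample.

**Corollary 1.** *Assume (A), (B), $p\to\infty$ and $p/n\to0$. Fix $m\ge1$ and $0<\omega<1$. Let $\bar\beta$ be the average of the LMS fits to $m$ independently chosen random subsets of size $\lfloor\omega n\rfloor$, and let $\hat\beta$ be the LMS fit to all the data. Then*

$$\frac{\|\bar\beta-\beta_0\|^2}{\|\hat\beta-\beta_0\|^2}\xrightarrow{P}\omega^{-2/3}\Big\{c(\omega)+\frac{1-c(\omega)}m\Big\}.$$

*Proof.* Two of the subsets share a fraction $\omega+o_P(1)$ of their members. Condition on the subsets, apply Theorem 1 to each pair, and expand the square. □

Averaging over small disjoint subsamples is known to improve cube root estimators, see Shi et al. [23]. Here the ratio tends to $2/3$ as $m\to\infty$ and $\omega\uparrow1$, so the gain persists when almost nothing is deleted.

## 3. Asymptotics for two related procedures

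We first consider the two-sided LTS estimator when $k$ is of larger order than $n^{2/3}p^{1/3}$. In this range the instability disappears.

**Theorem 2.** *Assume (A), (B), $p\to\infty$, $p/n\to0$, $k/n\to0$ and $\kappa_n\to\infty$. Let the two samples be as in Theorem 1, now with $\omega\in[0,1]$. Then*

$$\frac kp\|\hat\beta^a-\beta_0\|^2\xrightarrow{P}\frac{\gamma^2}{\mu^2},\qquad\frac kp\|\hat\beta^1-\hat\beta^2\|^2\xrightarrow{P}2(1-\omega)\frac{\gamma^2}{\mu^2}.$$

*Proof.* Use the notation of Step 1 and put $\varepsilon=\{p/(nw)\}^{1/2}$. Then $\varepsilon=o(R_n)$ and $R_n=o(w)$. We expand $L_n$ on $|\theta|\le MR_n$, which suffices by (14).

Let $\Delta_n$ be the supremum of $|\hat H_\theta(s)-H(s)|$ over these $\theta$ and $s\in I_n$. By (12) and (13), $\Delta_n=O_P(n^{-1/2}+(pw/n)^{1/2})$. Thus $\Delta_n=o_P(w)$ and $\Delta_n^2=o_P(p/n)$.

Let $[\,\cdot\,]$ denote truncation to the interval $[H(s_1),H(s_2)]$. Then

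$$\frac knL_n(\theta)=\int_0^\infty2s\{H(s_2)-[\hat H_\theta(s)]\}\,ds .$$

Replace $[\hat H_\theta(s)]$ by $H(s_1)$ below $s_1$, by $\hat H_\theta(s)$ between $s_1$ and $s_2$, and by $H(s_2)$ above $s_2$. This changes the integrand by $O(\Delta_n)$, and only within $O(\Delta_n)$ of the two endpoints. Hence

$$\frac kn\{L_n(\theta)-L_n(0)\}=P_ng(v,x^T\theta)+o_P(p/n),$$

where $g(v,y)=\int_{s_1}^{s_2}2s(1\{v\le s\}-1\{|v-y|\le s\})\,ds$. By (12), $Pg=\{1+o(1)\}r_0\mu w|\theta|^2$.

Put $g_0=g+2vy1\{s_1<v<s_2\}$. It is Lipschitz in $y$, with

$$|\partial_yg_0|\le C1\{\operatorname{dist}(v,\{s_1,s_2\})\le|y|\}+C\min(|y|,1).$$

Integrating first over $v$ gives, for $|\theta|,|\theta'|\le a$ and $j\ge2$,

$$E|g_0(v,x^T\theta)-g_0(v,x^T\theta')|^j\le j!\,C^ja|\theta-\theta'|^j .$$

Bernstein's inequality and chaining over Euclidean nets then give

$$E\sup_{|\theta|\le a}|(P_n-P)g_0|\le Ca\{(pa/n)^{1/2}+p/n\}.$$

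Sum this over dyadic radii from $\varepsilon$ to $MR_n$. The expected supremum of $|(P_n-P)g_0|/\{w(|\theta|^2+\varepsilon^2)\}$ is at most $C\{(R_n/w)^{1/2}+\varepsilon\}\to0$. Therefore

$$\frac kn\{L_n(\theta)-L_n(0)\}=r_0\mu w|\theta|^2-2\theta^TS+o_P\big(w(|\theta|^2+\varepsilon^2)\big),$$

where, in the original signs, $S=n^{-1}\sum u_i1\{s_1<|u_i|<s_2\}x_i$.

Given the errors, the coordinates of $S$ other than an intercept are independent and centered, with bounded kurtosis. Their variance is $\{1+o_P(1)\}r_0^2k/n^2$, and their covariance across the two samples is $\{\omega+o_P(1)\}r_0^2k/n^2$. An intercept coordinate is $O_P(\sqrt k/n)$ and is negligible. So $|S|=O_P(w\varepsilon)$, and every fit equals $S/(r_0\mu w)+o_P(\varepsilon)$. The law of large numbers over the coordinates and $w\sim k/(n\gamma)$ finish the proof. □

Our second procedure is the iteration (22). As written it uses the true errors, which are unknown. The residuals at a draw from the posterior are an exact substitute for them.

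**Theorem 3.** *Assume (A), $x_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular and unknown, $p\to\infty$, $p/n\to0$ and $\kappa_n\to\kappa<\infty$. For every $\epsilon>0$ there is a randomized algorithm whose output $\beta^*$ satisfies*

$$P\big\{L_n(\beta^*)-\inf L_n\le\epsilon\,[L_n(\beta_0)-\inf L_n]\big\}\to1 .$$

*Its inputs are the data, the constants $s_1,t,\kappa$, and one draw from the posterior of $\beta$ under the flat prior. It uses $O_\epsilon(np^2)$ real operations, counting a normal draw or an evaluation of the normal density or distribution function as one. If the errors are normal with unknown variance, the data suffice.*

*Proof.* Let $\tilde\beta$ be the posterior draw, and condition on $X$. Write $u=u_\perp+X\theta$, with $u_\perp$ orthogonal to the columns of $X$. Given $u_\perp$, the density of $\theta$ is proportional to $\prod_if((u_\perp+X\theta)_i)$. The vector $y-X\tilde\beta$ has the same component $u_\perp$, and by Bayes' theorem its coefficient vector has this same density. So $(X,y-X\tilde\beta)$ has the law of $(X,u)$.

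The column space of $X$ is uniformly distributed. Take an orthonormal basis of it, rotate the basis by an independent Haar matrix, and multiply by the triangular factor of an independent $n\times p$ standard normal matrix. The result is a standard normal matrix with the same column space, independent of $y-X\tilde\beta$. This costs $O(np^2)$ operations and only reparametrizes (2).

Apply the sign change and the iteration (22) to this matrix and these residuals. Let $\beta^*$ be $\tilde\beta$ plus the vector $tz$ expressed in the original coordinates. The gap $L_n(\beta^*)-\inf L_n$ has the same law as if we had started at $\beta_0$. So (11), (15) and (23) give the result for a schedule depending only on $\epsilon$ and $\kappa$.

For normal errors with variance $\sigma^2$, draw $\tilde\sigma^2$ as the residual sum of squares divided by an independent $\chi^2_{n-p}$ variable. Then draw $\tilde\beta$ from $N(\hat\beta^{LS},\tilde\sigma^2(X^TX)^{-1})$. Given $X$, the vector $(y-X\tilde\beta)/\tilde\sigma$ is exactly standard normal, and $\tilde\sigma/\sigma\to1$ in probability. Run the algorithm on this vector with the constants for the standard normal density, and rescale. □

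## 4. Stability of the posterior medloss, LMS, and LTS estimators

Take standard normal errors, a design satisfying (B), and a flat prior. The posterior is normal. By Anderson's theorem [1], its center minimizes the posterior median of any norm loss, so the posterior *medloss* estimator is the least squares estimator. With $\Sigma=I$, its error is $\{I+o_P(1)\}X^Tu/n$. The last paragraph of the proof of Theorem 2 applies to this vector as well. For $p\to\infty$ and $p/n\to0$ we obtain the following comparison.

| Estimator | Squared error | Cosine when a fraction $\omega<1$ is kept |
|---|---|---|
| Posterior *medloss* | $p/n$ | $\omega$ |
| Two-sided LTS, $n^{2/3}p^{1/3}\ll k\ll n$ | $2.20\,p/k$ | $\omega$ |
| Two-sided LTS, $\kappa_n\to\kappa<\infty$ | $2.29\,\rho^2(p/n)^{2/3}$ | $1-d_\omega/(2\rho^2)<1-b/(2\rho^2)$ |
| LMS | $1.86\,(p/n)^{2/3}$ | $c(\omega)<2/3$ |

In this setting, the stability advantage that Yu and Clarke [26] anticipated for the Bayesian estimator holds against LMS. It holds against the two-sided LTS estimator when at most of order $n^{2/3}p^{1/3}$ residuals are kept. For larger $k=o(n)$, the two estimators are equally stable by this measure, although their errors differ.

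For fixed $p$, they also describe the rate of the two-sided LTS estimator as dropping suddenly at full trimming. In growing dimension the loss is gradual. The squared error grows like $p/k$ as $k$ decreases, and it levels off at the same scale at which the instability begins.

These results have limits. Theorem 1 does not say how quickly the replaced fraction may tend to zero, so it does not cover a change in a single observation. Assumptions (A) and (B) allow arbitrarily heavy tails but not adversarial leverage points, and we have not treated $p$ proportional to $n$. Theorem 3 concerns approximate minimization on random data, so it is consistent with the worst-case hardness of exact LMS.
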